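\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}

\title{Rank two completion from self-avoiding circuits:\\ total positivity and the beta invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the entries on a self-avoiding lattice circuit meeting every row and column say about a rank two matrix. Every such circuit determines a totally positive rank two matrix among the matrices of that kind. The stability constant does not depend on the circuit, and is polynomial in $1/\delta$ for matrices with entries in $[\delta,1]$ and $2\times2$ minors at least $\delta$. If the circuit consists of two anti-diagonal staircases, a totally positive rank two completion exists exactly when a linear program is feasible. Without positivity, the number of complex rank two completions of generic data on a row- and column-convex circuit is the beta invariant of a planar graph, and can be exponential. For every $r\ge3$, we give $r$ disjoint staircases that do not determine totally positive matrices of rank $r$.
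\end{abstract}

\section{Introduction}

Let $X_0$ be an $m\times n$ matrix of rank $r$ whose entries are known on a set $\Omega\subset\Lambda_{m,n}=[m]\times[n]$. The completion problem asks for the remaining entries. The set $\Omega$ is usually read as the edge set of a bipartite graph $G_\Omega$ on the rows and columns. It can also be read as a figure drawn in the square lattice. This second reading, adopted by Cosse~\cite{Cosse}, leads to sampling patterns made of self-avoiding walks. Unlike the first, it depends on the order of the rows and columns.

Two lines of work bear on such patterns. We return to them in sections~\ref{sec:alg} and~\ref{sec:pos}.
\begin{itemize}
\item Algebraic and combinatorial completion, which takes $X_0$ generic and studies the number of completions in terms of $G_\Omega$~\cite{SC,KTT,Bernstein,NT}.
\item Reconstruction under positivity constraints, including nonnegative completion~\cite{KM}, matrix scaling~\cite{Menon} and problems with prescribed areas or marginals~\cite{AK,GK}.
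\end{itemize}

\section{Main contributions}

Our starting point is~\cite[Proposition 1]{Cosse}. There a rank two matrix is recovered from a self-avoiding circuit whose reflex vertices are \emph{removable}, a condition that allows the missing entries to be computed one $3\times3$ minor at a time. We ask what a circuit determines when no such condition is imposed.

For generic matrices, some condition on the shape is needed. We count the completions exactly for every convex circuit, and more generally whenever $G_\Omega$ is a planar quadrangulation (Proposition~\ref{prop:count} and Corollary~\ref{cor:convex}). The count can grow like the Fibonacci numbers. It equals one only if the pattern can be dismantled by deleting rows and columns with two entries. This includes the case $r=2$ of a question of Nicklasson and Tsakiris~\cite[Section 7]{NT} on families of $r$ disjoint staircases.

Our main result is that no condition on the shape is needed if the matrix is compatible with the order of the lattice, that is, if it is totally positive. Within that class, \emph{every} circuit meeting all rows and columns gives unique and stable rank two completion (Proposition~\ref{prop:stable}). For two staircases we also determine which data can be completed (Proposition~\ref{prop:exist}). The corresponding uniqueness statement for $r$ staircases is false for every $r\ge3$ (Proposition~\ref{prop:higher}).

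These results concern identifiability and conditioning. We do not give a polynomial time algorithm, and we do not count the generic completions of non-convex circuits.

\subsection{Main results}

\subsubsection{Mathematical preliminaries}

We first fix the lattice vocabulary and recall the facts on the beta invariant that we need. Rank two is treated in section~\ref{sec:two} and higher ranks in section~\ref{sec:general}. Throughout, $m,n\ge2$.

\begin{definition}[Circuits and runs]
A \emph{self-avoiding circuit} $\omega$ is a cyclic sequence of at least four distinct points of $\Lambda_{m,n}$ in which consecutive points are at distance one. We write $\Omega$ for its set of points, and call $\omega$ \emph{spanning} if it meets every row and column.

The \emph{cell} $(i,j)$ is the unit square with opposite corners $(i,j)$ and $(i+1,j+1)$. The cells $(i,\cdot)$ form the $i$th \emph{row strip}, and the cells $(\cdot,j)$ the $j$th \emph{column strip}. Let $P$ be the set of cells enclosed by $\omega$. A \emph{run} is a maximal sequence of consecutive cells of $P$ in one strip. A spanning circuit is \emph{convex} if every strip contains exactly one run.
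\end{definition}

Let $\omega$ be spanning. Both ends of a run are steps of $\omega$, and every step ends exactly one run. Every strip is crossed by $\omega$, so it contains a run. Hence $|\Omega|\ge2(m+n-2)$, with equality exactly for convex circuits. This number is the dimension of the manifold of rank two matrices.

For a matrix $D$, define its mixed difference on the cell $(i,j)$ by
\[
(\Delta D)_{ij}=D_{ij}-D_{i,j+1}-D_{i+1,j}+D_{i+1,j+1}.
\]
We will use three elementary facts.
\begin{itemize}
\item[(F1)] The sum of $\Delta D$ over a run is a signed sum of the values of $D$ at its four corners, and these corners lie in $\Omega$.
\item[(F2)] Let $H$ be the bipartite graph whose vertices are the strips and whose edges are the cells of $P$. Then $H$ is connected. Indeed, by the Jordan curve theorem any two cells of $P$ are joined by a chain of cells of $P$ sharing sides, and cells sharing a side share a strip.
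\item[(F3)] The graph $G_\Omega$ is connected, since consecutive points of $\omega$ share a row or a column.
\end{itemize}

\begin{definition}[Staircases]
An \emph{$r$-staircase} is a union of disjoint walks $\omega^{(1)},\dots,\omega^{(r)}$ in $\Lambda_{m,n}$, where $\omega^{(k)}$ goes from $(m,k)$ to $(k,n)$ by steps $(-1,0)$ (up) and $(0,1)$ (right).
\end{definition}

An $r$-staircase has $r(m+n-r)$ points. Joining the ends of a $2$-staircase gives a convex spanning circuit.

\begin{definition}[Total positivity]
Let $\M_r^+$ be the set of real $m\times n$ matrices of rank $r$ whose minors of order at most $r$ are all positive. For $0<\delta\le1/2$, let $\M_2^+(\delta)\subset\M_2^+$ consist of the matrices with entries in $[\delta,1]$ and $2\times2$ minors at least $\delta$.
\end{definition}

The set $\M_r^+$ is open in the manifold of real rank $r$ matrices. A rank two matrix with positive entries and no two proportional rows or columns lies in $\M_2^+$ once its rows and columns are suitably ordered. The parameter $\delta$ need not be exponentially small: the matrix with entries $\frac12(1+\frac{ij}{mn})$ lies in $\M_2^+(\frac1{4mn})$.

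\subsubsection{The beta invariant}

The beta invariant~\cite{Crapo} of a multigraph $\Gamma$ with at least two vertices is $\beta(\Gamma)=|\chi_\Gamma'(1)|$, where $\chi_\Gamma$ is the chromatic polynomial. It satisfies $\beta(\Gamma)=\beta(\Gamma\setminus e)+\beta(\Gamma/e)$ when $e$ is neither a loop nor a bridge. For loopless $2$-connected multigraphs it is unchanged by subdividing or doubling an edge, and it equals $1$ exactly for the series-parallel ones~\cite{Bry}.

A \emph{quadrangulation} $Q$ is a simple bipartite graph on the rows and columns, embedded in the sphere so that every face is bounded by a $4$-cycle. It has $2(m+n-2)$ edges and $m+n-2$ faces. Joining the two rows of every face gives a loopless $2$-connected plane multigraph $\Gamma(Q)$. Joining the two columns gives its dual.

\begin{theorem}[\cite{GZ,FOR}; see also {\cite[Sections 2 and 5.2]{FFNO}}]\label{thm:known}
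Let $s,t$ be the two rows of a face of $Q$. Each of the following sets has $\beta(\Gamma(Q))$ elements:
\begin{itemize}
\item the \emph{bipolar orientations} of $\Gamma(Q)$, i.e.\ the acyclic orientations in which $s$ is the only source and $t$ the only sink;
\item the \emph{$2$-orientations} of $Q$, i.e.\ the orientations with out-degree $0$ at $s,t$ and $2$ at every other vertex.
\end{itemize}
\end{theorem}

\subsubsection{Rank 2 case}\label{sec:two}

\begin{proposition}[Uniqueness and stability]\label{prop:stable}
There is an absolute constant $C$ such that, for all $m,n$, every spanning self-avoiding circuit and all $X,X_0\in\M_2^+(\delta)$,
\[
\max_{(i,j)\in\Lambda_{m,n}}|X_{ij}-(X_0)_{ij}|\le\delta^{-C}\max_{(i,j)\in\Omega}|X_{ij}-(X_0)_{ij}|.
\]
In particular, two matrices of $\M_2^+$ that agree on $\Omega$ are equal.
\end{proposition}

\begin{proof}
The last claim follows from the first, since any two matrices of $\M_2^+$ lie in some $\M_2^+(\delta)$ after a common rescaling. To prove the first, we scale the rows and columns so that $X_0$ becomes additive. The mixed differences of the error then form an electrical current on $H$ with small sources.

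Call a positive quantity \emph{moderate} if it lies in $[\delta^{c},\delta^{-c}]$ for an absolute constant $c$. Write $O^*(t)$ for a quantity of absolute value at most $\delta^{-c}t$. The ratio $X_{2j}/X_{1j}\in(0,1/\delta]$ increases by at least $\delta$ from one column to the next. So $n$ is moderate, and likewise $m$.

Let $\varepsilon$ be the maximal error on $\Omega$. Since all errors are at most $1$, we may assume that $\varepsilon\le\delta^{c_0}$ for a large absolute constant $c_0$. We write $[a,b]$ for the determinant of $a,b\in\mathbb R^2$.

\smallskip\noindent\emph{Step 1: factorization.}
Put $u_i=(-X_{in},X_{i1})$, and let $v_j$ be the coordinate vector of column $j$ in the basis formed by columns $1$ and $n$. Then
\begin{equation}\label{eq:factor}
X_{ij}=[v_j,u_i],\qquad X_{ij}X_{k\ell}-X_{i\ell}X_{kj}=[u_i,u_k]\,[v_j,v_\ell].
\end{equation}
Moreover $[v_1,v_n]=1$ and $v_j=([v_j,v_n],[v_1,v_j])$. This gives the following property.
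\begin{itemize}
\item[$(*)$] Each vector of the list $v_1,\dots,v_n,u_1,\dots,u_m$ has moderate length, and any two of them, taken in this order, have moderate determinant.
\end{itemize}
Define $u_i^0,v_j^0$ from $X_0$ in the same way.

\smallskip\noindent\emph{Step 2: scaling.}
Let $w=u_m^0-v_1^0$. The numbers
\[
\lambda_i=[u_i^0,w]=[u_i^0,u_m^0]+[v_1^0,u_i^0],\qquad
\mu_j=[v_j^0,w]=[v_j^0,u_m^0]+[v_1^0,v_j^0]
\]
are moderate. Fix $z$ with $[z,w]=1$. We can then write $u_i^0/\lambda_i=z+x_iw$ and $v_j^0/\mu_j=z+y_jw$. Since $[z+yw,z+xw]=x-y$, we have $(X_0)_{ij}=\lambda_i\mu_j(x_i-y_j)$, and the increments $x_{i+1}-x_i$ and $y_{j+1}-y_j$ are moderate.

From now on we replace $u_i$ by $u_i/\lambda_i$ and $v_j$ by $v_j/\mu_j$. This preserves $(*)$ and gives
\begin{equation}\label{eq:D}
[v_j,u_i]=x_i-y_j+D_{ij},\qquad D_{ij}=\frac{X_{ij}-(X_0)_{ij}}{\lambda_i\mu_j}.
\end{equation}
We know that $D=O^*(\varepsilon)$ on $\Omega$, and must prove it everywhere.

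\smallskip\noindent\emph{Step 3: all increments lie in one half-plane.}
Set
\[
A_i=u_{i+1}-u_i,\quad B_j=v_{j+1}-v_j,\quad e=u_1,\quad p_i=[e,A_i],\quad q_j=[e,B_j].
\]
We claim that every $p_i$ and $q_j$ is moderate, and in particular positive. By Cramer's rule, for any row $k$ and column $\ell$,
\begin{equation}\label{eq:cramer}
e=\frac{[e,u_k]}{[v_\ell,u_k]}\,v_\ell+\frac{[v_\ell,e]}{[v_\ell,u_k]}\,u_k.
\end{equation}
The first coefficient is zero or moderate, and the second is moderate.

Given $i$, choose $\ell$ with $(i,\ell),(i+1,\ell)\in\Omega$. Then
\[
[v_\ell,A_i]=x_{i+1}-x_i+O^*(\varepsilon),\qquad [u_i,A_i]=[u_i,u_{i+1}].
\]
Both are moderate if $c_0$ is large enough. So is $p_i$, by~\eqref{eq:cramer} with $k=i$. Given $j$, choose $k$ with $(k,j),(k,j+1)\in\Omega$. Then
\[
[v_j,B_j]=[v_j,v_{j+1}],\qquad [u_k,B_j]=y_{j+1}-y_j+O^*(\varepsilon)
\]
are moderate. So is $q_j$, by~\eqref{eq:cramer} with $\ell=j$.

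\smallskip\noindent\emph{Step 4: energy.}
Choose $e'$ with $[e,e']=1$, and write $A_i=p_i(e'+\sigma_ie)$ and $B_j=q_j(e'+\tau_je)$. Taking mixed differences in~\eqref{eq:D} gives, on every cell of the lattice,
\begin{equation}\label{eq:current}
(\Delta D)_{ij}=[B_j,A_i]=p_iq_j(\tau_j-\sigma_i).
\end{equation}
Let $S_i$ and $T_j$ be the sums of $\Delta D$ over the cells of $P$ in row strip $i$ and in column strip $j$. They are $O^*(\varepsilon)$ by (F1). Let $\theta$ be the diameter of the set of all $\sigma_i$ and $\tau_j$. Multiplying~\eqref{eq:current} by $\tau_j-\sigma_i$ and summing over $P$, we get
\[
\sum_{(i,j)\in P}p_iq_j(\tau_j-\sigma_i)^2
=\sum_j(\tau_j-\sigma_1)T_j-\sum_i(\sigma_i-\sigma_1)S_i=O^*(\varepsilon\theta).
\]
By (F2), some cell of $P$ has $|\tau_j-\sigma_i|\ge\theta/(m+n)$. Step 3 now gives $\theta^2=O^*(\varepsilon\theta)$, so $\theta=O^*(\varepsilon)$.

By~\eqref{eq:current}, $\Delta D=O^*(\varepsilon)$ on all cells, whether or not they lie in $P$. Summing over rectangles gives $D_{ij}=f_i+g_j+O^*(\varepsilon)$, where $f_i=D_{i1}-D_{11}$ and $g_j=D_{1j}$. Hence $f_i+g_j=O^*(\varepsilon)$ on $\Omega$. The same holds for every $(i,j)$, by (F3) and an alternating sum along a path of $G_\Omega$ from row $i$ to column $j$. Thus $D=O^*(\varepsilon)$ everywhere.
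\end{proof}

The estimate shows that restriction to $\Omega$ has injective differential on $\M_2^+$. So a generic rank two matrix has finitely many completions from any spanning circuit.

For two staircases, the rank constraint turns out to impose nothing on the data.

\begin{proposition}[Existence]\label{prop:exist}
Let $\Omega$ be a $2$-staircase and $Y\in\mathbb R_{>0}^{\Omega}$. The following are equivalent.
\begin{itemize}
\item[(i)] $Y$ has a completion, of any rank, with positive entries and positive $2\times2$ minors.
\item[(ii)] $Y$ has exactly one completion in $\M_2^+$.
\end{itemize}
\end{proposition}

A positive matrix $X$ has positive $2\times2$ minors exactly when $\Delta\log X>0$ on every cell, the logarithm being entrywise. Condition (i) is therefore the feasibility of a system of strict linear inequalities.

\begin{proof}
Only (i)$\Rightarrow$(ii) needs proof. The set $K$ of data satisfying (i) is convex in logarithmic coordinates, hence connected. Restriction maps $\M_2^+$, a nonempty manifold of dimension $|\Omega|$, into $K$. It is injective by Proposition~\ref{prop:stable}, so its image is open by invariance of domain. It remains to show that the image is closed in $K$.

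Let $X$ run through a sequence in $\M_2^+$ whose restrictions converge to $Y\in K$, and let $W$ complete $Y$ as in (i). Call a positive quantity \emph{controlled} if it stays bounded away from $0$ and $\infty$ along the sequence. We pass to subsequences freely.

Put $h=\Delta\log X>0$. By (F1), the totals of $h$ over the runs converge to those of $\Delta\log W$. So we may assume that $h\to h^*\ge0$ on $P$, where $h^*$ has the same run totals as $\Delta\log W$. For a lattice point $z$ strictly inside the circuit, the sum of $h$ over the cells of $P$ above and to the left of $z$ telescopes. It equals $\log X_z$ plus a fixed combination of values of $\log X$ on $\Omega$. Hence $X$ is controlled at all corners of cells of $P$.

By~\eqref{eq:factor} there are $a_i,b_j>0$, normalized by $\max_ia_i=1$, such that on every cell
\begin{equation}\label{eq:exchange}
X_{ij}X_{i+1,j+1}=X_{i,j+1}X_{i+1,j}+a_ib_j.
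\end{equation}
On $P$, the product $a_ib_j=X_{i,j+1}X_{i+1,j}(e^{h_{ij}}-1)$ is bounded, and it is controlled where $h^*_{ij}>0$. Assume that $a_i\to a_i^*\in[0,1]$ and $b_j\to b_j^*\in[0,\infty]$. Every column strip has a cell of $P$ with $h^*>0$, so all $b_j^*$ are positive. Let
\[
I=\{i:a_i^*>0\}\neq\emptyset,\qquad J=\{j:b_j^*<\infty\}.
\]
A cell of $P$ with $i\in I$ has $j\in J$. A cell of $P$ with $j\in J$ and $h^*_{ij}>0$ has $i\in I$. So $h^*$ has the same total on the runs of the row strips in $I$ as on those of the column strips in $J$. The same is then true of $\Delta\log W$. As $\Delta\log W$ is strictly positive, no cell of $P$ has $j\in J$ and $i\notin I$. By (F2), $I$ and $J$ comprise all the strips. Thus $a_ib_j$ is controlled on every cell of the lattice.

If $(i+1,j+1)$ is strictly south-east of $\omega^{(1)}$, the other three corners of the cell $(i,j)$ are on $\omega^{(1)}$ or south-east of it. The right side of~\eqref{eq:exchange} contains no subtraction, so induction on $i+j$ shows that all entries south-east of $\omega^{(1)}$ are controlled. Solving for $X_{ij}$ and inducting downwards does the same north-west of $\omega^{(1)}$. A subsequence of $X$ therefore converges to a positive matrix of rank at most two with positive minors on all cells. This limit lies in $\M_2^+$ and completes $Y$.
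\end{proof}

We now drop positivity. For $|\Omega|=2(m+n-2)$, let $N(\Omega)$ be the number of complex matrices of rank at most two that agree with generic data in $\mathbb C^\Omega$.

\begin{proposition}[Number of completions]\label{prop:count}
If $G_\Omega$ is a quadrangulation $Q$, then $N(\Omega)=\beta(\Gamma(Q))$. For a nonempty open set of real data, all the completions are real and have positive entries.
\end{proposition}

\begin{proof}
Write $\Gamma=\Gamma(Q)$ and $\beta=\beta(\Gamma)\ge1$. Fix a face $f_0$, with rows $s,t$.

\smallskip\noindent\emph{Lower bound.}
For a face $f$ with vertices $i,j,k,\ell$ in clockwise order, $i$ and $k$ being rows, put $\rho_f(Y)=Y_{ij}Y_{k\ell}/(Y_{i\ell}Y_{kj})$. The boundaries of the faces $f\ne f_0$ form a basis of the cycle space of $Q$. So their ratios $\rho_f$ can take arbitrary positive values, and they determine positive data up to positive scalings of the rows and columns.

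We look for completions of the form
\[
X_{ij}=\lambda_i\mu_j(1+\varepsilon x_iy_j),\qquad \lambda_s=1,\quad x_s=0,\quad x_t=1,\quad y_1=0,
\]
with $\varepsilon>0$ fixed and $\lambda,\mu>0$. When $y\ne0$ the matrix determines its parameters: row $s$ gives $\mu$, column $1$ gives $\lambda$, row $t$ gives $y$, and $x$ follows. The conditions $\rho_f(X)=\rho_f(Y)$ read
\begin{equation}\label{eq:area}
\frac{(x_i-x_k)(y_j-y_\ell)}{(1+\varepsilon x_iy_\ell)(1+\varepsilon x_ky_j)}=E_f\qquad(f\ne f_0),
\end{equation}
where $E_f=(\rho_f(Y)-1)/\varepsilon$. These are $m+n-3$ equations in as many unknowns.

We first solve~\eqref{eq:area} at $\varepsilon=0$ and $E\equiv1$, following Abrams and Kenyon~\cite{AK}. The equations $y_j-y_\ell=1/(x_i-x_k)$ prescribe the increments of $y$ on the dual of $\Gamma$ with the edge in $f_0$ removed. That graph is connected, and its cycle space is spanned by the cycles around the rows other than $s,t$. Hence $y$ exists, and is then unique, exactly when
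\[
\sum_{k:\,ik\in\Gamma}\frac1{x_i-x_k}=0\qquad(i\ne s,t),
\]
edges being counted with multiplicity. This says that $x$ is a critical point of $\Phi(x)=\sum_{ik\in\Gamma}\log|x_i-x_k|$.

For a bipolar orientation, the inequalities $x_i<x_k$ along the arcs $i\to k$ define a nonempty bounded open polytope. On it, $\Phi$ has negative definite Hessian and tends to $-\infty$ at the boundary. These polytopes are disjoint, so Theorem~\ref{thm:known} gives $\beta$ distinct real solutions, all with $y\ne0$. The Jacobian of~\eqref{eq:area} is invertible at each of them. Indeed, for a kernel vector $(\dot x,\dot y)$, summing around the rows shows that $\dot x$ is in the kernel of the Hessian. So $\dot x=0$, and then $\dot y=0$.

By the implicit function theorem, these $\beta$ real solutions persist for $(\varepsilon,E)$ near $(0,1)$, and all $1+\varepsilon x_iy_j$ stay positive. Fixing a small $\varepsilon>0$, we obtain a nonempty open set of real data with at least $\beta$ positive completions. This set is Zariski dense. The restriction map from the irreducible variety of matrices of rank at most two, which has dimension $|\Omega|$, is therefore generically finite, and $N(\Omega)\ge\beta$.

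\smallskip\noindent\emph{Upper bound.}
For generic data the $2\times2$ block on $f_0$ is invertible. Each completion then factors uniquely as $X_{ij}=u_i^{\intercal}v_j$ with $u_s=(1,0)$ and $u_t=(0,1)$. This gives one equation for each edge of $Q$, of degree one in the vector at each of its endpoints other than $s,t$.

Attach a variable $\zeta_a$ to each vertex $a$ of $Q$, with $\zeta_s=\zeta_t=0$. The multihomogeneous B\'ezout theorem~\cite{MS} bounds the number of isolated solutions by the coefficient of $\prod_{a\ne s,t}\zeta_a^2$ in $\prod_{ab\in Q}(\zeta_a+\zeta_b)$. This coefficient counts the $2$-orientations of $Q$, so it equals $\beta$ by Theorem~\ref{thm:known}. For generic data all solutions are isolated, and hence $N(\Omega)\le\beta$.

The last assertion follows by removing a proper algebraic subset from the open set found above.
\end{proof}

For a convex spanning circuit $\omega$, let $\Gamma_\omega$ be the multigraph on $[m]$ formed by the path $1,2,\dots,m$ and one chord for each column strip. The chord joins the two rows in which the run of that strip ends.

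\begin{corollary}[Convex circuits]\label{cor:convex}
A convex spanning circuit has $N(\Omega)=\beta(\Gamma_\omega)$. Moreover, the following are equivalent.
\begin{itemize}
\item[(i)] $N(\Omega)=1$.
\item[(ii)] $\Gamma_\omega$ is series-parallel.
\item[(iii)] $\Omega$ can be reduced to a full $2\times2$ block by repeatedly deleting a row or column with exactly two remaining entries.
\end{itemize}
\end{corollary}

\begin{proof}
The corners of a run are the edges of a $4$-cycle of $G_\Omega$. Glue a disc along each such cycle. A point of $\Omega$ lies on two steps, which end two different runs, so every edge of $G_\Omega$ lies on exactly two discs.

Next we check that the discs around row $i$ form a single cycle. Two points of $\Omega$ in that row lie on a common disc when they are joined by a horizontal step, or when they belong to the two steps crossing an adjacent row strip. By convexity, $\omega$ consists of two arcs from row $1$ to row $m$, each crossing every row strip once. For $1<i<m$, row $i$ thus meets $\omega$ in two segments, possibly single points, each leading from strip $i-1$ to strip $i$. The runs of those two strips join the segments into one cycle. For $i=1$ or $m$ there is one segment, closed up by one run. The same argument applies to columns.

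We obtain a connected closed surface of Euler characteristic
\[
(m+n)-2(m+n-2)+(m+n-2)=2.
\]
So $G_\Omega$ is a quadrangulation $Q$ with $\Gamma(Q)=\Gamma_\omega$. Proposition~\ref{prop:count} gives the formula, and with it (i)$\Leftrightarrow$(ii).

Under (i), $Q$ has a single $2$-orientation. It is acyclic, since reversing a directed cycle would give another. The two columns of $f_0$ point only to $s$ and $t$. We can therefore delete the vertices outside $f_0$ one at a time, each being a source, hence of degree two, when it is deleted. This is (iii). Conversely, under (iii) a generic rank two matrix is rebuilt from the $2\times2$ block, since each restored row or column is determined by two of its entries.
\end{proof}

For the circuit on the right of~\cite[Figure 3]{Cosse}, $\Gamma_\omega$ is obtained from $K_4$ by doubling and subdividing edges. There are thus exactly two completions. The number can be much larger.

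\begin{example}[Fibonacci many completions]
Let $m=n\ge3$ and $P=\{(i,j):|i-j|\le1\}$. The observed entries are $(1,1)$, $(n,n)$ and those with $1\le|i-j|\le2$. The graph $\Gamma_n=\Gamma_\omega$ has the chords $\{1,3\}$, $\{n-2,n\}$ and $\{i,i+3\}$ for $1\le i\le n-3$.

Let $n\ge5$. Deleting $\{1,3\}$ and suppressing the vertex $1$, now of degree two, gives $\Gamma_{n-1}$. Contracting $\{1,3\}$, discarding the two duplicated edges and suppressing the vertex $2$ gives $\Gamma_{n-2}$. Hence $\beta(\Gamma_n)=\beta(\Gamma_{n-1})+\beta(\Gamma_{n-2})$, with $\beta(\Gamma_3)=1$ and $\beta(\Gamma_4)=2$. Generic data therefore have $F_{n-1}$ complex rank two completions, where $F_1=F_2=1$. By Proposition~\ref{prop:stable}, at most one of them is totally positive.
\end{example}

\subsubsection{General case}\label{sec:general}

A $1$-staircase determines the matrices of $\M_1^+$, because its graph is connected. A $2$-staircase determines those of $\M_2^+$ by Proposition~\ref{prop:stable}. The pattern stops there.

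\begin{proposition}[Higher rank]\label{prop:higher}
For every $r\ge3$ and $m=n=r+3$, there is an $r$-staircase on which two distinct matrices of $\M_r^+$ agree.
\end{proposition}

\begin{proof}
Let $\omega^{(1)}$ go up to $(3,1)$, alternate right and up steps until $(1,3)$, and then go right. For $2\le k\le r$, let $\omega^{(k)}$ go up to $(k+3,k)$, alternate right and up steps until $(k,k+3)$, and then go right. These walks are disjoint, and their union $\Omega$ misses exactly the nine positions
\[
(2,4),(3,3),(4,2);\qquad(1,2),(2,1),(1,1);\qquad(n-1,n),(n,n-1),(n,n).
\]
Suppose that restriction to $\Omega$ is injective on $\M_r^+$. By invariance of domain it is then a homeomorphism onto an open subset of $\mathbb R^\Omega$. So its Jacobian cannot take both signs along a path on which the tangent spaces are oriented continuously. We exhibit such a path.

For $0<x_1<\dots<x_n$, let $X_{ij}=\sum_{k=0}^{r-1}(x_ix_j)^k$. This matrix lies in $\M_r^+$, by the Cauchy--Binet formula and the positivity of generalized Vandermonde determinants. Its left and right kernels are spanned by the divided differences $L_1,L_2,L_3$, where $L_a$ is supported on $I_a=\{a,\dots,a+r\}$ and
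\[
L_{ai}=\prod_{k\in I_a\setminus\{i\}}(x_i-x_k)^{-1}\qquad(i\in I_a).
\]
The tangent space at $X$ is the common kernel of the nine independent forms $E_{ab}(Z)=\sum_{i,j}L_{ai}L_{bj}Z_{ij}$. These forms orient it continuously in $x$. Up to a fixed sign, the Jacobian of the restriction then has the sign of the $9\times9$ determinant of the forms on the missing positions.

Order the positions as above, and the forms as
\[
E_{13},E_{22},E_{31};\qquad E_{12},E_{21},E_{11};\qquad E_{23},E_{32},E_{33}.
\]
Since $E_{ab}$ is supported on $I_a\times I_b$, the matrix is block triangular. Six diagonal blocks are scalars that never vanish. The remaining block is
\[
\begin{pmatrix}
L_{12}L_{34}&L_{13}L_{33}&0\\
L_{22}L_{24}&L_{23}^2&L_{22}L_{24}\\
0&L_{13}L_{33}&L_{12}L_{34}
\end{pmatrix}.
\]
Its determinant is $(L_{12}L_{23}L_{34})^2(1-2\rho)$, where $\rho=L_{13}L_{33}L_{22}L_{24}/(L_{12}L_{34}L_{23}^2)$. From $L_{a+1,i}/L_{ai}=(x_i-x_a)/(x_i-x_{a+r+1})$ we get
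\[
\rho=\frac{x_2-x_1}{x_3-x_1}\cdot\frac{x_3-x_2}{x_4-x_2}\cdot\frac{x_{n-1}-x_3}{x_{n-1}-x_2}\cdot\frac{x_n-x_4}{x_n-x_3}.
\]
If $x_2-x_1\to0$ while the other gaps equal $1$, then $\rho\to0$. If $x_3-x_2=\eta$ and $x_4-x_3=\eta^2$ while the other gaps equal $1$, then $\rho\to1$ as $\eta\to0$, because $n-1\ge5$. The set of admissible $x$ is convex, so the Jacobian changes sign along a path, a contradiction.
\end{proof}

\section{Connections with existing work}

\subsection{Algebraic and combinatorial completion}\label{sec:alg}

Generic completability is studied through rigidity theory in~\cite{SC} and through algebraic matroids in~\cite{KTT}. In rank two, Bernstein~\cite{Bernstein} characterizes the minimal finitely completable patterns. That quadrangulations are among them follows from the work of Kalai, Nevo and Novik on bipartite rigidity~\cite{KNN}. These results do not give the number of completions.

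Nicklasson and Tsakiris~\cite[Theorem 7.1]{NT} deduce from the Gr\"obner theory of determinantal ideals that $r$-staircases are minimal finitely completable patterns. They ask for the degrees of the corresponding projections, and for which staircases the completion is unique. Corollary~\ref{cor:convex} answers both questions for $r=2$; we do not answer them for $r\ge3$. For convex circuits it also gives a necessary and sufficient condition for generic uniqueness, where~\cite{Cosse} gives a sufficient one.

The ratios $\rho_f$ are cross-ratios of the points of the projective line defined by the rows and columns. So $N(\Omega)$ is a cross-ratio degree. Silversmith~\cite{Silv} bounds such degrees by numbers of perfect matchings, and surveys recursive methods of computing them. Reading a multihomogeneous B\'ezout number as a count of orientations, as in our upper bound, is an idea of Bartzos, Emiris and Schicho~\cite{BES} for rigid graphs. Proposition~\ref{prop:count} shows that this bound is attained, by real solutions, for rank two completion on quadrangulations.

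\subsection{Positivity constraints}\label{sec:pos}

At $\varepsilon=0$, the system~\eqref{eq:area} describes rectangle tilings with prescribed areas. Abrams and Kenyon~\cite{AK} show that it has one solution for each bipolar orientation, and the function $\Phi$ is theirs. Our lower bound consists in recognizing their problem as the limit of rank two completion near a rank one matrix.

Kubjas and Mets\"alampi~\cite{KM} study the existence of completions of low nonnegative rank, and leave uniqueness aside for $r\ge2$. Proposition~\ref{prop:count} shows that requiring positive entries may fail to remove a single completion. Proposition~\ref{prop:stable} shows that, on a spanning circuit, also requiring positive $2\times2$ minors leaves at most one.

Proposition~\ref{prop:exist} is a nonlinear analogue of the matrix scaling theorem~\cite{Menon}. That theorem says that the marginals of any positive table on $P$ are also those of a table of the form $a_ib_j$, and our argument with the sets $I$ and $J$ is borrowed from this subject. Here the table is $\Delta\log X$ with $X\in\M_2^+$, a discrete solution of the hyperbolic Liouville equation. The continuous equation with prescribed marginals on a rectilinear domain appears in the work of Gorin and Kenyon~\cite{GK} on restricted Mallows permutations. Their general uniqueness result assumes a small nonlinearity. Proposition~\ref{prop:stable} needs no smallness, but it requires positivity on the whole rectangle, including outside the circuit.

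\end{document}
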